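# Switches on the Group-LASSO Path: Worst-Case Count and the Sample Complexity of Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many times a group of covariates can enter or leave the model along the Group-LASSO regularization path. With $p$ groups of dimension $M$, the maximum is exactly $(2M+1)^{p-1}$. We also determine the worst-case total over all groups to within a factor $1+2p/(2M+1)$. For multiple kernel learning with $p$ kernels and $N\ge p$ samples, the maximum for one kernel is $(\Theta(N/p))^{p-1}$. Finally, we show that $\Theta(kp\log(M+1)/\epsilon^2)$ regression tasks are necessary and sufficient to learn $k$ penalty parameters to accuracy $\epsilon$.

## 1 Introduction

In many regression problems the unit of selection is larger than a single variable. It may be a categorical factor, a set of genes, the basis coefficients of a curve, or the feature space of a kernel. The Group-LASSO [20] selects among such units by penalizing the sum of their Euclidean norms. The right penalty level $\lambda$ is rarely known in advance, so one computes solutions over a range of values and chooses among them.

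In this paper we ask how complicated this regularization path can be. A path-following algorithm must locate every *switch*, that is, every entry or exit of a group. An analyst who ranks covariates by their entry times relies on switches being few. When penalties are learned from past tasks, the oscillation of the path also governs how many tasks are needed.

For the ordinary LASSO the answer is known. Each sign pattern occupies a single interval of $\lambda$, and Mairal and Yu [14] showed that the longest path on $p$ variables has $(3^p+1)/2$ pieces. This argument is unavailable for groups. The sign of a group is a point on a sphere, the pieces of the path are curved, and there is no finite set of patterns to count. It is not evident whether the complexity is bounded in terms of the number of groups, is exponential in the total dimension, or lies in between.

We make three contributions. First, we find the exact worst-case number of switches of a group, for all group sizes: every other group, of dimension $M_i$, contributes a factor $2M_i+1$. Second, we bound the total number of switches from both sides, with a ratio that tends to one when the groups are large compared with their number. Third, we determine up to absolute constants the sample complexity of tuning the penalties. It is logarithmic in the group dimension, whereas the earlier guarantee [11] is polynomial in it.

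## 2 Related Work

The closest work is that of Mairal and Yu [14]. Our path lower bound uses their triangular design, and their observation that a weak new column rescales the response seen by the old columns. The new issue is that a column may join a group that is already present, which changes the penalty on the old columns of that group. Exponentially long paths were constructed earlier for support vector machines [8], and the LASSO path has polynomial smoothed complexity [13].

The paths of the Group-LASSO and of multiple kernel learning are only piecewise smooth, and are followed numerically by predictor-corrector methods [2, 3]. We know of no earlier lower bound for them beyond the one inherited from the LASSO, and of no upper bound beyond those valid for general semialgebraic sets.

Tuning regularized regression across tasks was studied in [4], and the pseudo-dimension for the elastic net is linear in the number of features [5]. Le, Nguyen and Nguyen [11, Theorem 8.1] gave the first guarantee for the weighted Group-LASSO. They eliminate quantifiers over all regression coefficients, so their bound is polynomial in the total dimension.

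We decide whether a group is selected by the primal-dual witness technique [18]. We use it blockwise and on perturbed designs, as in the analysis of functional covariates in [16]. The regularity property in Lemma 2 appears in [17]. The algebraic degrees in our upper bound have counterparts for the multivariate eigenvalue problem [6] and for quadratically constrained programs [15]. Those works count complex critical points, which need not lie on a regularization path.

## 3 Model

Let $y\in\mathbb R^N$ and $X=[X_1\ \cdots\ X_p]$, where $X_j$ has $M_j$ columns. For weights $\alpha\in[0,\infty)^p$, consider

$$
F_\alpha(\beta)=\frac12\Big\|y-\sum_{j=1}^pX_j\beta_j\Big\|^2+\sum_{j=1}^p\alpha_j\|\beta_j\|. \tag{1}
$$

The regularization path consists of the minimizers for $\alpha=\lambda\mathbf 1$, $\lambda>0$. When every $M_j=1$, this is the piecewise linear LASSO path [7].

Group $j$ is *selected* at $\lambda$ if $\beta_j\ne0$ in every minimizer. When the minimizer is unique, as it is in all our constructions, this is the usual notion. The number of switches $C_j$ is the supremum of those $A$ for which there are $\lambda_0>\dots>\lambda_A>0$ with $j$ selected at exactly one of every two consecutive values.

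The same model covers covariates in Hilbert spaces, such as functions or kernel features. An optimal $\beta_j$ lies in the span of the $N$ training covariates of group $j$. One may therefore take any $X_j$ for which $X_jX_j^T$ equals the Gram matrix $K_j$, and (1) becomes multiple kernel learning [2].

Next we describe tuning. A *task* $x=(X,y,X',y')$ consists of training and validation data, with $p$ groups of at most $M$ columns each and any numbers of rows. A fixed surjection $\pi:[p]\to[k]$ divides the groups into $k$ classes. A parameter $\lambda\in(0,\infty)^k$ gives the weights $\alpha_j=\lambda_{\pi(j)}$. Thus $k=1$ is the ordinary Group-LASSO and $k=p$ is the fully weighted one. Breaking ties as in [11], define

$$
L_\lambda(x)=\min_{\beta\in\arg\min F_\alpha}\|y'-X'\beta\|^2,\qquad \ell_\lambda(x)=\min\{1,L_\lambda(x)\}.
$$

The *sample complexity* $m(\epsilon,\delta)$ is the least $m$ for which some rule has the following guarantee. Given $m$ i.i.d. tasks from any distribution, it returns $\hat\lambda$ with $\mathbb E_x\ell_{\hat\lambda}(x)\le\inf_\lambda\mathbb E_x\ell_\lambda(x)+\epsilon$, with probability at least $1-\delta$.

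The *pseudo-dimension* $\mathrm{Pdim}(L)$ is the largest $m$ for which there are tasks $x_1,\dots,x_m$ and thresholds $\theta_1,\dots,\theta_m$ such that $(\mathbb I\{L_\lambda(x_l)\ge\theta_l\})_{l\le m}$ takes all $2^m$ values as $\lambda$ varies. We define $\mathrm{Pdim}(\ell)$ in the same way.

**Extensions.** Fixed positive multipliers in the penalty, such as $\sqrt{M_j}$, can be absorbed into $X_j$. A fixed ridge penalty amounts to adding rows to $X$. The original formulation in [20] takes each group to be orthonormal, and Corollary 1(c) treats that case.

## 4 Theory

For the upper bounds, we delete one group and use the residual of the remaining problem as a witness for its status. Each switch then yields an isolated solution of a polynomial system, in which an active group contributes a factor of only $2M_i$ to the degree. For the lower bounds, we add weak columns that make the existing path run backwards and forwards repeatedly.

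### 4.1 Assumptions

The upper bounds need no rank, general position or distributional assumption. We collect here the standard facts that we use.

Write $r=y-X\beta$ and $z_j=X_j^Tr$. A vector $\beta$ minimizes (1) if and only if, for each $j$,

$$
z_j=\alpha_j\beta_j/\|\beta_j\|\ \text{ when }\beta_j\neq0,\qquad \|z_j\|\le\alpha_j\ \text{ when }\beta_j=0. \tag{2}
$$

For $\alpha=\lambda\mathbf 1$, these conditions make $r/\lambda$ the projection of $y/\lambda$ onto $\{v:\|X_j^Tv\|\le1\text{ for all }j\}$. Hence the residual is unique and continuous in $\lambda>0$. If $X$ has full column rank, then by strong convexity the minimizer is unique and continuous in $(\alpha,y)\in[0,\infty)^p\times\mathbb R^N$.

The *degree* of a complex affine variety is the sum of the degrees of all its irreducible components. In particular, it bounds the number of isolated points.

**(T1)** [10]. One has $\deg(V\cap W)\le\deg V\cdot\deg W$. Degree does not increase on taking the closure of the image under an affine map. By intersecting with the graph of the map, the same holds for preimages. A proper subvariety of degree $\Delta$ lies in the zero set of a nonzero polynomial of degree at most $\Delta$.

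**(T2)** [9, Lecture 19]. For $m\ge n$, the $m\times(n+1)$ matrices of rank at most $n$ form a variety of degree $\binom mn$.

**(T3)** [19]. The complement in $\mathbb R^k$ of the zero sets of $n\ge k$ nonzero real polynomials of degree at most $\Delta$ has at most $2(4e\Delta n/k)^k$ connected components.

**(T4)** For a $[0,1]$-valued class of pseudo-dimension $D$, a sample of size $O((D+\log(1/\delta))/\epsilon^2)$ estimates all means to within $\epsilon$ with probability $1-\delta$ [12]. For $\epsilon,\delta<1/64$, agnostically learning all binary functions on $D\geq1$ points requires $\Omega((D+\log(1/\delta))/\epsilon^2)$ examples [1, Theorem 5.2].

### 4.2 Path Complexity

**Theorem 1.** *Let $M_1,\dots,M_p\ge1$.*

*(a) For every $X$, $y$ and $j$,*

$$
C_j\le\sum_{S\subseteq[p]\setminus\{j\}}2^{|S|}\min\Big\{\prod_{i\in S}M_i,\ \binom N{|S|}\Big\}\le\prod_{i\ne j}(2M_i+1).
$$

*(b) There are an invertible $X$, with $N=\sum_iM_i$, and a response $y$ such that, for all $j$ simultaneously,*

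$$
C_j\ge\prod_{i<j}(2M_i-1)\prod_{i>j}(2M_i+1).
$$

*Since any group can be labelled first, the worst-case value of $C_j$ is exactly $\prod_{i\ne j}(2M_i+1)$.*

**Corollary 1.**

*(a) For $p$ groups of dimension $M$,*

$$
\frac{(2M+1)^p-(2M-1)^p}{2}\ \le\ \max_{X,y}\sum_jC_j\ \le\ p(2M+1)^{p-1}.
$$

*The ratio of the two bounds is at most $1+2p/(2M+1)$.*

*(b) For $p\ge2$ kernels on $N\ge p$ samples, the worst-case value of $C_j$ lies between $\big(\frac N{p-1}\big)^{p-1}$ and $\big(\frac{4eN}{p-1}\big)^{p-1}$.*

*(c) The lower bound in (a) is also achieved by a design with $2p$ groups, each consisting of at most $M+1$ orthonormal columns.*

At $M=1$, the lower bound in Corollary 1(a) is the $(3^p-1)/2$ kinks of [14].

#### 4.2.1 Lemmata

The lemmas and Corollary 1 are proved in the Supplemental Materials.

**Lemma 1.** *Let $r^{-j}(\lambda)$ be the residual on the path with group $j$ deleted, and put $\varphi_j(\lambda)=\|X_j^Tr^{-j}(\lambda)\|^2/\lambda^2$. Then $j$ is selected at $\lambda$ if and only if $\varphi_j(\lambda)>1$.*

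For $S\subseteq[p]$ and a real or complex vector $b=(b_i)_{i\in S}$, put $z_i(b)=X_i^T(y-X_Sb)$. Transposes never include complex conjugation. Call a real $b$ *$S$-regular at $\alpha$* if the vectors $X_ib_i$, $i\in S$, are linearly independent and $z_i(b)=\alpha_ib_i/\|b_i\|$ for all $i\in S$.

**Lemma 2.** *Let all weights be positive.*

*(a) Some minimizer of (1) is $S$-regular, where $S$ is its support.*

*(b) Let $S\neq\emptyset$. The weights at which an $S$-regular point exists form an open set, and on this set the point $b^S(\alpha)$ is unique. Near each $(b^S(\alpha),\alpha)$, the complex solutions $(b',\alpha')$ of*

$$
\operatorname{rank}[\,b'_i\ \ z_i(b')\,]\le1,\qquad z_i(b')^Tz_i(b')=(\alpha_i')^2\qquad(i\in S) \tag{3}
$$

*form the graph of a holomorphic extension of $b^S$.*

The lower bound requires us to follow several paths at once. Let $X$ be square and invertible, and allow groups to be empty. Say that $j$ is *in* at $\alpha$ if $\beta_j\ne0$, and *strictly out* if $\|z_j\|<\alpha_j$. Both conditions are open in $\alpha$, and the second implies $\beta_j=0$.

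For $U\subseteq[p]$, let $\alpha^U$ equal $0$ on $U$ and $1$ elsewhere, so that the groups in $U$ are unpenalized. For $j\notin U$ and odd $A$, a *$(j,U)$-ladder of length $A$* is a sequence $\mu_0>\dots>\mu_A>0$ such that, at $\mu_l\alpha^U$, group $j$ is strictly out for even $l$ and in for odd $l$.

**Lemma 3.** *Let*

$$
X^+=\begin{pmatrix}X&2\xi y\\0&\xi\end{pmatrix},\qquad y^+=\begin{pmatrix}y\\1\end{pmatrix},
$$

*with the new column assigned to group $g$. Each of the following holds for all sufficiently small $\xi>0$.*

*(a) If $(X,y)$ has a $(j,U)$-ladder of length $A$, then so does $(X^+,y^+)$.*

*(b) If, in addition, $g\notin U\cup\{j\}$ and $(X,y)$ has a $(j,U\cup\{g\})$-ladder of length $A'$, then $(X^+,y^+)$ has a $(j,U)$-ladder of length $A+2A'$.*

*(c) If $g\notin U$, then $(X^+,y^+)$ has a $(g,U)$-ladder of length $1$.*

#### 4.2.2 Proof of Theorem 1

**Proposition 1.** *The bounds in Theorem 1(a) hold.*

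*Proof.* Suppose that the status of $j$ alternates along $\lambda_0>\dots>\lambda_A$. For nonempty $S\subseteq[p]\setminus\{j\}$, define

$$
\varphi_{j,S}(\lambda)=\lambda^{-2}\,z_j\big(b^S(\lambda\mathbf 1)\big)^Tz_j\big(b^S(\lambda\mathbf 1)\big)
$$

wherever $b^S(\lambda\mathbf 1)$ exists. Call a number *exceptional* if some $\varphi_{j,S}$ equals it throughout an open interval. There are only countably many exceptional numbers.

Choose a nonexceptional $c>1$ that is smaller than every $\varphi_j(\lambda_l)$ exceeding $1$. By Lemma 1 and continuity, the equation $\varphi_j(\lambda)=c$ has at least $A$ distinct solutions.

At each solution $\lambda$, apply Lemma 2(a) to the problem without group $j$. This gives a support $S$ and an $S$-regular minimizer $b$. If $S=\emptyset$, then $\lambda=\|X_j^Ty\|/\sqrt c$, so at most one solution is of this kind. We count the solutions with a given nonempty $S$ in two ways.

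*Counting coefficients.* The point $b$ determines $\lambda$, because $\lambda=\|z_i(b)\|$ for $i\in S$. It satisfies

$$
\operatorname{rank}[\,b_i\ \ z_i(b)\,]\le1,\qquad c\,z_i(b)^Tz_i(b)=z_j(b)^Tz_j(b)\qquad(i\in S). \tag{4}
$$

We claim that $b$ is an isolated complex solution of (4). Given a nearby solution $b'$, let $\lambda'$ be the square root of $z_j(b')^Tz_j(b')/c$ that is near $\lambda$. Then $(b',\lambda'\mathbf 1)$ satisfies (3). By Lemma 2(b), $b'=b^S(\lambda'\mathbf 1)$, and so $\varphi_{j,S}(\lambda')=c$.

The holomorphic function $\varphi_{j,S}-c$ is not identically zero near $\lambda$, since $c$ is nonexceptional. Its zero at $\lambda$ is therefore isolated. Hence $\lambda'=\lambda$ and $b'=b$, as claimed.

The matrix in the $i$th rank condition has size $M_i\times2$ and is affine in $b$. By (T1) and (T2), that condition defines a variety of degree at most $M_i$. The remaining $|S|$ equations have degree at most two. Thus (4) has at most $\prod_{i\in S}2M_i$ isolated solutions.

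*Counting residuals.* Put $K_i=X_iX_i^T$. The residual $r=y-X_Sb$ also determines $\lambda$. Since $K_ir=\lambda X_ib_i/\|b_i\|$, the vectors $K_ir$, $i\in S$, are linearly independent, and

$$
\operatorname{rank}\big[\,y-r\ \ (K_ir)_{i\in S}\,\big]\le|S|,\qquad c\,r^TK_ir=r^TK_jr\quad(i\in S). \tag{5}
$$

Let $r'$ be a nearby complex solution of (5). The vectors $K_ir'$ remain independent, so $y-r'=\sum_{i\in S}\eta_iK_ir'$ with each $\eta_i$ near $\|b_i\|/\lambda$. The point $b'_i=\eta_iX_i^Tr'$ is near $b$, has residual $r'$, and satisfies (4). Hence $b'=b$ and $r'=r$.

So $r$ is an isolated solution of (5). By (T1) and (T2), there are at most $2^{|S|}\binom N{|S|}$ of these.

Summing the smaller of the two counts over $S$ proves the first inequality. The second follows by expanding $\prod_{i\neq j}(1+2M_i)$. ∎

**Proposition 2.** *The design in Theorem 1(b) exists.*

*Proof.* Start with no rows and no columns, and add columns by Lemma 3. First give one column to each of the groups $1,\dots,p$, in this order. Then add the remaining columns in any order.

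At any stage, let $n_{ij}$ be the number of columns given to group $i$ after the first column of group $j$. We maintain the following invariant: for every nonempty group $j$ and every $U\not\ni j$, there is a $(j,U)$-ladder of length

$$
\prod_{i\notin U\cup\{j\}}(1+2n_{ij}). \tag{6}
$$

Suppose that the next column goes to group $g$.

- If $j=g$ was empty, then (6) equals $1$, and Lemma 3(c) applies.
- If $j$ was nonempty and $g\in U\cup\{j\}$, then (6) is unchanged, and Lemma 3(a) applies.
- Otherwise, write the old value of (6) as $(1+2n_{gj})P$. The value for $U\cup\{g\}$ is $P$. Lemma 3(b) gives a ladder of length $(1+2n_{gj})P+2P$, which is the new value of (6).

There are finitely many pairs $(j,U)$, so one choice of $\xi$ serves all of them at each step. At the end, $n_{ij}=M_i-1$ for $i<j$ and $n_{ij}=M_i$ for $i>j$. Taking $U=\emptyset$ completes the proof. ∎

### 4.3 Sample Complexity of Tuning

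**Theorem 2.** *For all $p\ge2$, all $M\ge1$, and every division of the groups into $k$ classes,*

$$
\frac{kp}{6}\lfloor\log_2(M+1)\rfloor\le\mathrm{Pdim}(\ell)\le\mathrm{Pdim}(L)\le k\big(2p\log_2(2M+1)+13\big).
$$

*For $\epsilon<1/128$ and $\delta<1/64$, with absolute implied constants,*

$$
m(\epsilon,\delta)=\Theta\Big(\frac{kp\log(M+1)+\log(1/\delta)}{\epsilon^2}\Big).
$$

#### 4.3.1 Lemmata

**Lemma 4.** *For every task $x$ there are tasks $x_\xi$, with the same group sizes and with training matrices of full column rank, such that $L_\lambda(x_\xi)\to L_\lambda(x)$ as $\xi\to0$, for every $\lambda$.*

For an invertible design, let $\gamma(t)$ and $\Psi(t)$ be the minimizer and the minimum of

$$
\tfrac12\|ty-X\beta\|^2+\sum_j\|\beta_j\|,\qquad t\in\mathbb R.
$$

The function $\Psi$ is convex. Trying $\beta=tX^{-1}y$ shows that $0\le\Psi(t)\le\Gamma|t|$ for a constant $\Gamma$ depending on $(X,y)$.

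Let $e_1,\dots,e_M$ be the standard basis of $\mathbb R^M$, and let $e_0=0$. The next lemma says that, in suitable coordinates, one path can pass arbitrarily close to every vertex of a product of simplices.

**Lemma 5.** *For all $q,M\ge1$ and $\eta>0$, there are an invertible design with $q$ groups of dimension $M$, a response $y$, and matrices $V_1,\dots,V_q$ with the following property. For every word $\sigma\in\{0,\dots,M\}^q$ there is $t_\sigma\in\mathbb R$ such that*

$$
\|V_j\gamma_j(t_\sigma)-e_{\sigma_j}\|_1\le\eta\qquad(j=1,\dots,q).
$$

#### 4.3.2 Proof of Theorem 2

Clipping is monotone, so $\mathrm{Pdim}(\ell)\le\mathrm{Pdim}(L)$. The upper bound on $m(\epsilon,\delta)$ follows from (T4) and Proposition 3, by approximately minimizing the empirical loss. Proposition 4 supplies both lower bounds.

**Proposition 3.** $\mathrm{Pdim}(L)\le k(2p\log_2(2M+1)+13)$.

*Proof.* Suppose that $x_1,\dots,x_m$ are shattered, and fix $2^m$ parameter vectors realizing the patterns. Lower the thresholds slightly so that all comparisons at these vectors are strict. By Lemma 4, we may then assume that every training matrix has full column rank. Each loss is now continuous in $\lambda$, and each threshold may be moved within an open interval without changing the patterns.

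Consider one task $x$, and write $Q_S(b)=(y'-X'_Sb)^T(y'-X'_Sb)$. Choose its threshold $\theta$ different from $\|y'\|^2$. Also avoid the countably many values that some function $\lambda\mapsto Q_S(b^S(\alpha))$, with $\alpha_i=\lambda_{\pi(i)}$, takes throughout a nonempty open subset of $\mathbb R^k$.

For nonempty $S$, let $W_S$ be the variety of complex pairs $(b,\lambda)$ satisfying $Q_S(b)=\theta$ and (3) with weights $\lambda_{\pi(i)}$. By (T1) and (T2),

$$
\deg W_S\le2(2M)^{|S|}.
$$

Suppose that $L_\lambda(x)=\theta$. The minimizer has a nonempty support $S$ and is $S$-regular, so it gives a point of $W_S$. By Lemma 2(b), near this point $W_S$ is cut out of a $k$-dimensional holomorphic graph by the equation $Q_S=\theta$. By the choice of $\theta$, this equation does not hold identically on the graph. Hence every irreducible component through the point has dimension at most $k-1$.

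Project all components of dimension at most $k-1$, over all $S$, to $\mathbb C^k$. By (T1), a nonzero polynomial of degree at most

$$
\sum_S2(2M)^{|S|}\le\Delta:=2(2M+1)^p
$$

vanishes on these projections. Taking a nonzero real or imaginary part gives a real polynomial that vanishes on $\{\lambda:L_\lambda(x)=\theta\}$.

Remove from $\mathbb R^k$ the zero sets of these $m$ polynomials and the $k$ coordinate hyperplanes. By continuity, the pattern of comparisons is constant on each remaining component in the positive orthant. Each of the $2^m$ patterns occurs on an open set, and hence on some component. With $u=m/k$, (T3) gives

$$
2^u\le8e\Delta(1+u).
$$

Since $1+u\le2^{1+u/2}$, we obtain $u\le2\log_2(16e\Delta)\le2p\log_2(2M+1)+13$. ∎

**Proposition 4.** *There is an integer $D\ge\frac{kp}6\lfloor\log_2(M+1)\rfloor$ such that $\mathrm{Pdim}(\ell)\ge D$ and $m(\epsilon,\delta)=\Omega((D+\log(1/\delta))/\epsilon^2)$.*

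*Proof.* We designate some groups as *controls* and $q$ others as *memory groups*. If $k=1$, take one control and $q=p-1$. If $k\ge2$, take one control from each of the $\lfloor k/2\rfloor$ smallest classes, and let all groups in the other classes be memory groups, so that $q\ge p/2$. In either case, the number of pairs of a control and a memory group is at least $kp/6$.

*Training data.* Take $(X,y)$ from Lemma 5 for the memory groups, with $16\eta^2\le\epsilon<1/128$. Fix $T>2\max_\sigma|t_\sigma|$, and let $H$ be large. For each control $g$, form the training data

$$
\begin{pmatrix}X&y/H\\0&1/H\end{pmatrix},\qquad\begin{pmatrix}Ty\\H\end{pmatrix},
$$

with the last column in group $g$. Fill all groups up to dimension $M$ with unit columns on fresh rows whose responses are zero. The coefficients of these extra columns always vanish.

Suppose that the memory groups have a common weight $\mu$ and that $g$ has weight $\nu$. Write the coefficient of the control column as $Hw$. Minimizing over the memory coefficients sets them to $\mu\gamma((T-w)/\mu)$, and leaves the objective

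$$
\mu^2\Psi\Big(\frac{T-w}\mu\Big)+\frac12(H-w)^2+\nu H|w|.
$$

Fix a word $\sigma$ and a subgradient $\psi_\sigma\in\partial\Psi(t_\sigma)$. For $\mu\le2$, the value $w=T-\mu t_\sigma$ is positive. It is optimal provided that

$$
\nu H=H-T+\mu(t_\sigma+\psi_\sigma). \tag{7}
$$

If $k\ge2$, take $\mu=1$ and solve (7) for $\nu$. If $k=1$, take $\mu=\nu=(H-T)/(H-t_\sigma-\psi_\sigma)$. In both cases $\mu,\nu\to1$ as $H\to\infty$, and the memory coefficients equal $\mu\gamma(t_\sigma)$.

Different controls lie in different classes, and the solution for the training data of $g$ does not depend on the weights of the other controls. A single parameter vector can therefore prescribe a separate word for each control.

*Validation data.* Put $n=\lfloor\log_2(M+1)\rfloor$, and use only the letters $0,\dots,2^n-1$. Let $\Omega$ be the set of triples $\omega=(g,j,i)$ consisting of a control, a memory group and a bit position $i\le n$. Let $D=|\Omega|$.

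For the solution $\beta$ on the training data of $g$, define

$$
f_\lambda(\omega)=\sum_{l=1}^{2^n-1}\mathrm{bit}_i(l)\,e_l^TV_j\beta_j .
$$

An arbitrary function $h:\Omega\to\{0,1\}$ specifies one word for each control. Hence, by Lemma 5 and for $H$ large enough, there is for every $h$ a $\lambda$ with $|f_\lambda(\omega)-h(\omega)|\le2\eta$ for all $\omega$.

Since $f_\lambda(\omega)$ is linear in $\beta$, a single validation row gives, for each label $v\in\{0,1\}$, a task $x(\omega,v)$ with

$$
\ell_\lambda(x(\omega,v))=\min\{1,\,4(f_\lambda(\omega)-v)^2\}.
$$

Put $h_\lambda(\omega)=\mathbb I\{f_\lambda(\omega)>1/2\}$. These tasks have two properties.

1. For every $\lambda$ and all $(\omega,v)$, one has $\ell_\lambda(x(\omega,v))\ge\mathbb I\{h_\lambda(\omega)\ne v\}$.
2. For every $h$ there is a $\lambda$ with $h_\lambda=h$ and $\ell_\lambda(x(\omega,v))\le\mathbb I\{h(\omega)\ne v\}+\epsilon$ for all $(\omega,v)$.

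It follows that the $D$ tasks $x(\omega,0)$ are shattered at threshold $1/2$.

Finally, given labelled examples $(\omega,v)$ from any distribution, run a tuning rule on the tasks $x(\omega,v)$ and output $h_{\hat\lambda}$. By the two properties, excess tuning loss at most $\epsilon$ implies excess classification error at most $2\epsilon$ relative to all binary functions on $\Omega$. The lower bound in (T4) finishes the proof. ∎

## 5 Examples

The table evaluates Theorem 1 and Corollary 1(a) at a few sizes.

| $(p,M)$ | One group, exact maximum | Total, lower bound | Total, upper bound |
|---|---:|---:|---:|
| $(2,10)$ | 21 | 40 | 42 |
| $(3,10)$ | 441 | 1,201 | 1,323 |
| $(5,1)$ | 81 | 121 | 405 |
| $(5,10)$ | 194,481 | 804,001 | 972,405 |

Two groups have only four possible supports, yet their path can have $4M$ switches. No bound in terms of the number of groups alone is therefore possible. By Corollary 1(b), the worst case for a fixed number $p$ of kernels has order $N^{p-1}$.

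## 6 Conclusion

A group can switch exactly $\prod_{i\ne j}(2M_i+1)$ times in the worst case. The complexity of the Group-LASSO path is thus exponential in the number of groups and polynomial in their dimensions. Tuning one penalty has pseudo-dimension $\Theta(p\log(M+1))$, and tuning all $p$ weights has pseudo-dimension $\Theta(p^2\log(M+1))$.

We have not determined the exact total number of switches, for which a factor of at most $1+2p/(2M+1)$ remains. As in the LASSO case, the extremal designs use widely separated scales, so the results do not describe typical data.

## Supplemental Materials

### Lemmata

**Proof of Lemma 1.** If $\varphi_j(\lambda)\le1$, extend a minimizer of the problem without group $j$ by $\beta_j=0$. The result satisfies (2), so $j$ is not selected.

Conversely, a minimizer with $\beta_j=0$ also solves the problem without group $j$. Its residual is therefore $r^{-j}(\lambda)$, and (2) gives $\varphi_j(\lambda)\le1$. ∎

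**Proof of Lemma 2.** (a) Take a minimizer with the smallest support $S$, and suppose that $\sum_{i\in S}c_iX_i\beta_i=0$ with $c\ne0$. Replacing each $\beta_i$ by $(1+tc_i)\beta_i$ preserves the fit. The penalty is affine in $t$ on the interval where all $1+tc_i\ge0$. It is minimized at the interior point $t=0$, so it is constant there. At a finite endpoint of the interval a block vanishes, contradicting minimality. Thus the $X_i\beta_i$ are independent, and (2) gives regularity.

(b) Let $b$ be $S$-regular. All its blocks are nonzero, so the objective restricted to $S$ is smooth near $b$, and its gradient vanishes at $b$. Its Hessian there is the quadratic form

$$
h\mapsto\|X_Sh\|^2+\sum_{i\in S}\frac{\alpha_i}{\|b_i\|}\Big(\|h_i\|^2-\frac{(h_i^Tb_i)^2}{\|b_i\|^2}\Big).
$$

If this vanishes, then $h_i=c_ib_i$ for all $i$ and $\sum_ic_iX_ib_i=0$, so $h=0$. The Hessian is therefore positive definite. By convexity, $b$ is the unique restricted minimizer.

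Apply the holomorphic implicit function theorem to

$$
z_i(b')=\alpha_i'\,b_i'\big/\sqrt{b_i'^Tb_i'}\qquad(i\in S), \tag{8}
$$

using the branch of the square root that is positive at $b$. The solutions near $(b,\alpha)$ form a holomorphic graph over $\alpha'$. For real $\alpha'$ the solution is real, by the real implicit function theorem and local uniqueness. It is also $S$-regular, since linear independence is an open condition.

It remains to compare (8) with (3). Clearly (8) implies (3). Conversely, near $(b,\alpha)$ the rank condition gives $z_i(b')=t_ib'_i$, with $t_i$ near $\alpha_i/\|b_i\|>0$. The quadratic condition then forces $t_i=\alpha'_i/\sqrt{b_i'^Tb'_i}$, which is (8). ∎

**Proof of Lemma 3.** Write the new coefficient as $w/\xi$, and put $s=1-2w$. The new objective is

$$
\tfrac12\|sy-X\beta\|^2+\tfrac12(1-w)^2+\sum_{i\ne g}\alpha_i\|\beta_i\|+\alpha_g\sqrt{\|\beta_g\|^2+w^2/\xi^2}. \tag{9}
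$$

Its minimum is at most $\frac12\|y^+\|^2$. Since $X$ is invertible, the minimizer satisfies $|s|\le R$ and $\|\beta\|\le R$, for a constant $R$ independent of $\xi$ and $\alpha$. Along $\alpha=\lambda\alpha^U$, the minimizer is continuous in $\lambda\ge0$. At $\lambda=0$ it has $w=1$ and $s=-1$.

*Reduction to the old problem.* Suppose that $s\ne0$ and $w\ne0$ at the minimizer. Put

$$
\kappa=\frac{\|\beta_g\|}{\sqrt{\|\beta_g\|^2+w^2/\xi^2}}\le\frac{\xi R}{|w|},
$$

and let $\tilde\alpha$ be $\alpha$ with $\alpha_g$ replaced by $\kappa\alpha_g$. The optimality conditions of (9) in the old coordinates give (2) for the design $X$, response $sy$ and weights $\tilde\alpha$. This includes the case $\beta_g=0$, where $\kappa=0$ and the old columns of $g$ have zero correlation with the residual.

By homogeneity, $\beta$ and the correlations of the old columns are $s$ times those of the old problem at weights $\tilde\alpha/|s|$. Consequently:

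$(*)$ A group $j\ne g$ is in, or strictly out, in the new problem at $\alpha$ whenever it is so in the old problem at $\tilde\alpha/|s|$.

*Part (a) when $g\in U$.* Let $\mu_0>\dots>\mu_A$ be the given ladder. Here $j\ne g$ and $\tilde\alpha=\alpha$. The continuous function $-s(\lambda)/\lambda$ tends to $0$ as $\lambda\to\infty$, and to $+\infty$ as $\lambda\to0$. It therefore takes the values $1/\mu_0,\dots,1/\mu_A$ along a decreasing sequence of $\lambda$. At these points $s<0$ and $w>1/2$, so $(*)$ shows that they form a ladder.

*Part (a) when $g\notin U$.* Fix $\lambda>0$ and let $\xi\to0$. The coefficient $w/\xi$ is bounded, because $\lambda|w/\xi|\le\frac12\|y^+\|^2$. Every limit point of $(\beta,w/\xi)$ minimizes the problem in which the new column is zero. The only minimizer of that problem is the old solution followed by a zero coefficient.

Hence the coefficients and correlations of the old columns converge to their old values, and the correlation of the new column tends to zero. For small $\xi$, the given points $\mu_0,\dots,\mu_A$ are therefore still a ladder. This argument also covers $j=g$.

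*Part (b).* Keep the points $\mu_0,\dots,\mu_A$, as just shown. Let $\nu_0>\dots>\nu_{A'}$ be the given $(j,U\cup\{g\})$-ladder, and fix $0<\lambda_*<\min\{\mu_A,\nu_{A'}/2\}$.

By the convergence above, $w(\lambda_*)<1/4$ for small $\xi$. Let $\lambda^\circ<\lambda_*$ be the smallest $\lambda>0$ at which $w=1/4$. On $(0,\lambda^\circ]$ we have $w\ge1/4$, and hence $\kappa\le4\xi R$.

At $\lambda^\circ$, the function $s(\lambda)/\lambda$ equals $1/(2\lambda^\circ)>1/\nu_{A'}$. It tends to $-\infty$ as $\lambda\to0$. So, along a decreasing sequence in $(0,\lambda^\circ)$, it takes the $2A'$ values

$$
\frac1{\nu_{A'-1}},\ \dots,\ \frac1{\nu_0},\ -\frac1{\nu_1},\ \dots,\ -\frac1{\nu_{A'}}.
$$

When $s/\lambda=\pm1/\nu_l$, the vector $\tilde\alpha/|s|$ differs from $\nu_l\alpha^{U\cup\{g\}}$ only in coordinate $g$, and there by at most $4\xi R\nu_0$. Being in and being strictly out are open conditions for the fixed old problem. For small $\xi$, $(*)$ therefore shows that these $2A'$ points alternate, beginning strictly out and ending in. Appending them to $\mu_0,\dots,\mu_A$ gives a ladder of length $A+2A'$.

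*Part (c).* The residual has norm at most $\|y^+\|$, so $g$ is strictly out for large $\lambda$. It is in for small $\lambda$, because $w\to1$. ∎

**Proof of Lemma 4.** Put $Q(\beta)=\|y'-X'\beta\|^2$. Appending rows to the training data changes the objective to $F_\alpha+\xi Q+\xi^2\|\beta\|^2$ and gives a design of full column rank. Let $\beta_\xi$ be its minimizer, and let $\beta^*$ attain $L_\lambda(x)$. Comparing the objective at these two points gives

$$
Q(\beta_\xi)\le Q(\beta^*)+\xi\|\beta^*\|^2,\qquad F_\alpha(\beta_\xi)\le F_\alpha(\beta^*)+O(\xi).
$$

The weights are positive, so the $\beta_\xi$ are bounded, and all their limit points minimize $F_\alpha$. Thus $\liminf Q(\beta_\xi)\ge Q(\beta^*)$. Together with the first inequality, this gives $Q(\beta_\xi)\to Q(\beta^*)$. ∎

**Proof of Lemma 5.** *A single group.* Let $B=\mathrm{diag}(\sqrt1,\dots,\sqrt M)$ and $h=B^{-1}\mathbf 1$. Let $x_0(\tau)$ minimize

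$$
G_\tau(x)=\tfrac12\|\tau h-Bx\|^2+\|x\|.
$$

By (2), $x_0(\tau)=0$ for $|\tau|\le M^{-1/2}$. For $\rho>0$, put

$$
c(\rho)=\Big(\frac1{i+\rho}\Big)_{i=1}^M,\qquad\tau(\rho)=\frac1{\rho\|c(\rho)\|}.
$$

The function $\tau(\rho)$ is continuous and strictly decreasing. At $\tau=\tau(\rho)$ and $x=\tau c(\rho)$, we have $B^T(\tau h-Bx)=\rho x$, which is a unit vector. Hence $x_0(\tau(\rho))=\tau(\rho)c(\rho)$.

By partial fractions, there is $a\in\mathbb R^M$ with

$$
1-a^Tc(\rho)=\prod_{i=1}^M\frac{\rho-i}{\rho+i}.
$$

The function $f(\tau)=\tau-a^Tx_0(\tau)$ therefore changes sign at $\tau_l=\tau(l)$ for $l=1,\dots,M$. It also changes sign at $\tau_0=0$.

The Cauchy matrix $(1/(i+l))_{i,l=1}^M$ is invertible, so some matrix $V$ satisfies $Vx_0(\tau_l)=e_l$ for $l=0,\dots,M$. Choose a compact interval $I_l$ around each $\tau_l$ such that $f$ has strictly opposite signs at its endpoints and $\|Vx_0(\tau)-e_l\|_1\le\eta/2$ throughout.

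*Induction on $q$.* Start at $q=0$ with the empty design, $\Psi=0$, and $t=0$ for the empty word. Given $(X,y)$ for $q$ groups, add a group by setting

$$
X^+=\begin{pmatrix}X&\xi\,ya^T\\0&\xi B\end{pmatrix},\qquad y^+=\begin{pmatrix}y\\h\end{pmatrix}.
$$

Consider the new problem at $t=\tau/\xi$, and write its new block as $x/\xi^2$. Minimizing over the old blocks sets them to $\gamma((\tau-a^Tx)/\xi)$. The remaining objective, multiplied by $\xi^2$, is

$$
G_\tau(x)+\xi^2\Psi\Big(\frac{\tau-a^Tx}{\xi}\Big).
$$

Let $x_\xi(\tau)$ be its minimizer. The function $G_\tau$ is $1$-strongly convex, and $0\le\Psi(t)\le\Gamma|t|$. Comparing with $x_0(\tau)$ gives

$$
\tfrac12\|x_\xi(\tau)-x_0(\tau)\|^2\le\xi\,\Gamma|f(\tau)|.
$$

Thus $x_\xi\to x_0$ uniformly on each $I_l$. For small $\xi$, we have $\|Vx_\xi(\tau)-e_l\|_1\le\eta$ on $I_l$.

As $\xi\to0$, the continuous function $(\tau-a^Tx_\xi(\tau))/\xi$ tends to $+\infty$ at one endpoint of $I_l$ and to $-\infty$ at the other. For small $\xi$, it therefore takes each of the finitely many old values $t_\sigma$ somewhere in each $I_l$. At such a point, the old blocks equal $\gamma(t_\sigma)$ exactly. With $V_{q+1}=\xi^2V$, this point represents the word $(\sigma,l)$. ∎

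### Proof of Corollary 1

(a) Sum the bounds of Theorem 1 over $j$. The lower bounds form a geometric sum:

$$
\sum_{j=1}^p(2M-1)^{j-1}(2M+1)^{p-j}=\frac{(2M+1)^p-(2M-1)^p}2 .
$$

With $u=2p/(2M+1)$, the ratio of the upper bound to the lower bound is

$$
\frac{u}{1-(1-u/p)^p}\le\frac u{1-e^{-u}}\le1+u.
$$

(b) For the lower bound, use Theorem 1(b) with $M_1=1$ and $M_i=\lfloor(N-1)/(p-1)\rfloor$ for $i>1$, padding with zero rows. Then $2M_i+1\ge N/(p-1)$ for $i>1$. For the upper bound, Theorem 1(a) and Vandermonde's identity give

$$
C_j\le\sum_n\binom{p-1}n2^n\binom Nn\le2^{p-1}\binom{N+p-1}{p-1}\le\Big(\frac{4eN}{p-1}\Big)^{p-1}.
$$

(c) Take the design of Proposition 2, and scale it so that every $X_j$ has operator norm at most one. This only rescales $\lambda$. Put $E_j=(I-X_j^TX_j)^{1/2}$.

For each $j$, add $M+1$ fresh rows with response $(0,\dots,0,H)$. On these rows, give group $j$ the matrix $E_j$ followed by a zero row, and give a new auxiliary group the identity matrix. All other new entries are zero. Every group now has orthonormal columns, and the design is invertible.

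Fix $\lambda<H$, and let $u_j=(-E_j\beta_j,H)$. Minimizing over the $j$th auxiliary group leaves the residual $\lambda u_j/\|u_j\|$ on its rows, and contributes $\lambda\|u_j\|-\lambda^2/2$ to the objective. Up to a constant, the old objective is thus increased by

$$
\lambda\sum_j\Big(\sqrt{H^2+\|E_j\beta_j\|^2}-H\Big),
$$

which lies between $0$ and $\lambda\|\beta\|^2/(2H)$.

By strong convexity, $\beta$ converges to the old solution as $H\to\infty$. The new rows contribute at most $\lambda\|\beta_j\|/H$ in norm to the correlation of group $j$, so the correlations converge as well. The $(j,\emptyset)$-ladders of Proposition 2 contain finitely many points, so all of them persist for large $H$. ∎
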